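# Sharp communication bounds for distributed multiobjective resource allocation with self-generated weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much a network must communicate to reach the Pareto optimum selected by the weighted $L_p$ preference index, when each agent generates its weights from the $K$ single-objective optima. Decisions are scalar, costs are strongly convex with bounded second and third derivatives, minimizers and demands are bounded, and the sums that normalize the weights are bounded away from zero. For a fixed network and accuracy $\varepsilon\to0$, we first construct a deterministic protocol that sends $(D+o(1))\log_2(1/\varepsilon)$ bits per link. Here $D=2K+2$ for uniformly positive costs, $D=(p+1)K+2$ for nonnegative costs, and $D=4pK+2$ for costs of arbitrary sign with $p\geqslant2$. Prescribed weights need only $D=2$. Next, we prove that no deterministic protocol improves any of the three constants across a cut with at least $K+3$ agents on each side, even for quadratic costs. For arbitrary signs and $1<p<2$, a gap of $2-p$ remains. Finally, for arbitrary signs and $p>1$, we show that randomized protocols need $\Omega(pK\log(1/\varepsilon))$ bits across every cut.

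**Keywords** distributed optimization, multiobjective optimization, predefined-time algorithms, communication complexity, weighted $L_p$ preference index

## 1 Introduction

In network resource allocation, agents share a fixed amount of a resource while keeping their costs private [1]. An agent often has several conflicting costs, so a rule is needed to select one Pareto optimum. Li and Ding [2] used the weighted $L_p$ preference index with weights produced by the network itself: $K$ single-objective problems are solved, and each agent weights an objective by the magnitude of the resulting cost. Zhang et al. [3] combined this rule with time-based generators [4] to approach the selected optimum within an arbitrarily preset time. They identified the error left in the weights as a drawback of the method. Gong et al. [5] added local constraints and reduced communication by event triggering.

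The algorithms in [2–5] exchange exact real numbers. Over links of finite capacity, the settling time is limited by the information that must cross the network. For one objective, Tsitsiklis and Luo [6] showed that two processors need of the order of $\log(1/\varepsilon)$ bits to solve a scalar convex problem. Ref. [7] determined the complexity of dual decomposition with a single supplier, and Refs. [8, 9] gave bounds for many machines and high dimensions. In economics, lower bounds of this kind are obtained by counting prices and trades [10, 11]. These results suggest a logarithmic cost for each of the $K+1$ problems solved in [3]. They do not say how precisely the weights are needed, or whether a different algorithm could avoid computing them. To our knowledge, neither question has been answered.

This paper makes three contributions, under Assumptions 1 and 2 below.

(1) We construct a protocol that sends $(D+o(1))\log_2(1/\varepsilon)$ bits per link, with $D$ as in Table 1. Compared with [3], the error of the weights is included in the final guarantee.

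(2) We prove matching lower bounds for deterministic protocols on cuts with at least $K+3$ agents on each side. The only exception is the case of costs of arbitrary sign with $1<p<2$. Compared with the single-objective bounds in [6–9], the leading constant depends on the product $pK$ as soon as costs may vanish. The bounds limit both the settling time and the noise tolerance of continuous-time algorithms.

(3) For costs of arbitrary sign and $p>1$, we show that the order $pK\log(1/\varepsilon)$ is necessary on every cut, even with randomization.

Section 2 describes the model. Section 3 contains the protocol, its analysis, and the lower bounds. Section 4 gives an example, and Section 5 concludes.

**Notations.** We write $\log$ for $\log_2$ and $\ell=\log(1/\varepsilon)$. Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ depend only on the parameters $N,K,p,\Lambda$ below, and $\varepsilon$ is sufficiently small in terms of them.

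## 2 Preliminaries and problem formulation

### 2.1 Graph and communication model

The $N\geqslant2$ agents form a known undirected connected graph. They exchange bits with their neighbors, and local computation is unrestricted. A *cut* is a partition $(\mathcal A,\mathcal B)$ of the agents into nonempty sets. The *cost* of a protocol on the cut is the worst-case number of bits crossing it in both directions together.

We follow the usual two-party convention [12]. The earlier bits across the cut determine the link and direction of the next one, and also the end of the exchange. Thus timing carries no uncounted information.

**Lemma 1** ([13, 14]). There is an absolute constant $\gamma>0$ with the following property. If two parties each hold a subset of an $n$-element set, then any randomized protocol that decides whether the subsets intersect, with error probability at most $1/3$, uses at least $\gamma n$ bits.

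### 2.2 Weighted $L_p$ preference index

Agent $i$ privately holds a demand $d_i$ and $K\geqslant2$ strongly convex costs $C_i^k:\mathbb R\to\mathbb R$. Let $c_i^k$ minimize $C_i^k$, and put $f_i^k=C_i^k-C_i^k(c_i^k)$. For each $k$, let $\tilde{\boldsymbol x}^k$ solve

$$\min\sum_iC_i^k(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i.\tag{1}$$

The *price* $y^k$ is the common value of the derivatives $(C_i^k)'(\tilde x_i^k)$. As in [2, 3], define scores, weights and the preference index by

$$a_i^k=|C_i^k(\tilde x_i^k)|,\qquad\omega_i^k=\frac{a_i^k}{\sum_ja_i^j},\qquad u_i=\Big[\sum_k\omega_i^k(f_i^k)^p\Big]^{1/p},\tag{2}$$

where $p\in[1,\infty)$. The desired Pareto optimum $\boldsymbol x^*$ solves

$$\min\sum_iu_i(x_i)\quad\text{subject to}\quad\sum_ix_i=\sum_id_i.\tag{3}$$

By Lemma 2 below, it is the unique feasible point at which all $u_i'(x_i)$ agree. Their common value is the price of (3).

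### 2.3 Problem formulation

Fix a known constant $\Lambda\geqslant10$.

**Assumption 1.** Each cost is three times continuously differentiable, with $1/\Lambda\leqslant(C_i^k)''\leqslant\Lambda$ and $|(C_i^k)'''|\leqslant\Lambda$. Moreover, $|c_i^k|\leqslant\Lambda$ and $|d_i|\leqslant\Lambda$.

**Assumption 2.** For every agent, $\sum_ka_i^k\geqslant1/\Lambda$.

Remark 1 shows that Assumption 2 cannot be dropped. Let $\mathcal P_\pm$ be the class of instances satisfying both assumptions. Let $\mathcal P_0$ be the subclass with all $C_i^k\geqslant0$, and $\mathcal P_+$ the subclass with all $C_i^k\geqslant1/\Lambda$.

**Definition 1.** An *$\varepsilon$-protocol* for a class makes each agent $i$ output a number within $\varepsilon$ of $x_i^*$ on every instance of the class. A randomized $\varepsilon$-protocol must do so with probability at least $2/3$.

Our goal is the least cost of an $\varepsilon$-protocol. Table 1 lists the upper constant $D$, the lower constant $\underline D$, and two scales $\mu,\eta$ used in both proofs. In each row, $K\log(1/(\mu\eta^2))+2\ell=D\ell$.

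**Table 1** Scales and leading constants

| Class | $\mu$ | $\eta$ | $D$ | $\underline D$ |
|---|---|---|---|---|
| $\mathcal P_+$; also $\mathcal P_\pm$ with $p=1$ | $1$ | $\varepsilon$ | $2K+2$ | $2K+2$ |
| $\mathcal P_0$ | $\varepsilon^{p-1}$ | $\varepsilon$ | $(p+1)K+2$ | $(p+1)K+2$ |
| $\mathcal P_\pm$ with $p>1$ | $1$ | $\varepsilon^{2p}$ | $4pK+2$ | $4pK+\min\{p,2\}$ |

## 3 Main results

### 3.1 Description of the algorithms

All messages travel along a fixed spanning tree with a designated leader. The protocol calls one search routine $K+1$ times.

The routine takes small tolerances $\delta,\eta$. Put $n=\log(1/(\delta\eta))$. On a common closed interval $I$ of length $O(n)$, agent $i$ holds a continuous, strictly increasing function $F_i=O(1)$. It also holds a list $Z_i$ of $K$ points, away from which $F_i$ is twice continuously differentiable and

$$F_i'>0,\qquad|(\ln F_i')'(t)|=O\big(1+1/\operatorname{dist}(t,Z_i)\big).\tag{4}$$

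The sum $S=\sum_iF_i$ has a zero $t^*\in I$. By monotonicity,

$$|F_i(t)-F_i(t^*)|\leqslant|S(t)|.\tag{5}$$

Each agent keeps a reference $R_i$, and the leader knows $\sum_iR_i$. Suppose the agents hold targets $\xi_i$ with $|\xi_i-R_i|\leqslant V$, where $V\geqslant v$ are commonly known. An *update at resolution $v$* rounds each $(\xi_i-R_i)/v$ to an integer, adds $v$ times that integer to $R_i$, and sums the integers along the tree. It leaves $|R_i-\xi_i|\leqslant v$ and costs $\log(V/v)+O(1)$ bits per link.

Set $m=\lceil n^{1/4}\rceil$, $b=\lceil n^{1/2}\rceil$ and $q=2^{-b}$. Initially $R_i=0$, the point $t_0$ is the midpoint of $I$, and $v\geqslant1$ is a constant bounding all $|F_i|$. A *query at $t$* finds the sign of $t-t^*$ as follows.

- (Q1) If $|F_i(t)-R_i|>(2N+1)v$ for some $i$, return the sign of $F_i(t)-R_i$.
- (Q2) Otherwise, update tentatively toward $F_i(t)$ at resolution $v'=2^{-m}v$, obtaining $R_i'$. If $|\sum_iR_i'|>Nv'$, return the sign of this sum and discard the update.
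- (Q3) Otherwise, replace $(R_i,v,t_0)$ by $(R_i',v',t)$. If $v\leqslant\delta$, end the whole search with outputs $R_i$. If not, go to (Q1).

**Phase 1.** The agents maintain an interval $J\ni t^*$, starting from $I$. If ever $|J|\leqslant\eta$, they output the values of $F_i$ at its midpoint and stop. They first bisect until $|J|\leqslant q$, and then treat the $NK$ listed points in turn.

For a listed point $z$, divide $J$ into $2^b$ equal cells. The owner of $z$ broadcasts the index of a cell nearest to $z$. Let $J'$ consist of this cell and its neighbors in $J$, and query both endpoints of $J'$. If $t^*\in J'$, replace $J$ by $J'$ and repeat with the same $z$. Otherwise, bisect $J$ another $2b+1$ times and pass to the next point.

**Phase 2.** Replace $t_0$ by its nearest point in $J$. If all $F_i'(t_0)\leqslant\delta$, output $F_i(t_0)$. Otherwise, agree on the integer $e$ with $2^e\leqslant\max_iF_i'(t_0)<2^{e+1}$. Round each $F_i'(t_0)$ to a multiple $s_i$ of $q2^e$, and broadcast $s=\sum_is_i$. Put

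$$G_i(t)=F_i(t)-s_i(t-t_0),\qquad h_0=\min\{|J|,4Nv/s\},\qquad h_{j+1}=H_0qh_j,$$

where $H_0$ is a large constant.

For $j=0,1,\ldots$, stop with outputs $F_i(t_j)$ if $h_j\leqslant\eta$ or $sh_j\leqslant\delta$. Otherwise, update toward $G_i(t_j)$ at resolution $qsh_j$. The leader broadcasts the point of $t_j+qh_j\mathbb Z$ nearest to $t_0-\sum_iR_i/s$, and $t_{j+1}$ is its projection onto $J$.

Refining a point and function values together is the idea of the scalar protocol in [6], and Phase 2 is a quantized Newton-type iteration (cf. [15]). The phases are arranged here so that, to first order, no digit is sent twice.

**The protocol.** Let $Y=2\Lambda^2$ and take $\mu,\eta$ from Table 1. First, for each $k$, run the search with tolerances $(\mu\eta,\eta)$, arbitrary lists, and

$$F_i(t)=\big((C_i^k)'\big)^{-1}(\mu\sinh t)-d_i,\qquad|\mu\sinh t|\leqslant Y.\tag{6}$$

Adding $d_i$ to the output gives an estimate $\hat x_i^k$ of $\tilde x_i^k$. Substituting these estimates into (2) gives $\hat a_i^k$, $\hat\omega_i^k$ and $\hat u_i$.

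Second, put $\zeta=\varepsilon^{2p-1}$ and run the search with tolerances $(\varepsilon,\varepsilon)$ and

$$F_i(t)=(\hat u_i')^{-1}(\zeta\sinh t)-d_i,\qquad|\zeta\sinh t|\leqslant Y.\tag{7}$$

Here $Z_i$ lists the solutions of $\zeta\sinh t=\hat u_i'(c_i^k)$ for $k=1,\ldots,K$. Agent $i$ returns its output plus $d_i$.

### 3.2 Convergence analysis

The first two lemmas concern one agent, whose index we omit. Their constants are uniform over all weight vectors, including those with zero entries.

**Lemma 2.** Let Assumption 1 hold, and let $\omega_k\geqslant0$ sum to one. Then $u'$ is a continuous increasing bijection of $\mathbb R$, and $|u'|\leqslant\max_k|f_k'|$. On $[-Y,Y]$, its inverse satisfies $X=O(1)$ and

$$|X(y)-X(y')|=O\big(|y-y'|^{1/(2p-1)}\big).\tag{8}$$

On the same interval, away from the points $u'(c_k)$, the function $X$ is twice continuously differentiable, $X'>0$, and

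$$|y|X'(y)=O(1),\qquad\frac{|X''(y)|}{X'(y)}=O\Big(\frac1{\min_k|y-u'(c_k)|}\Big).\tag{9}$$

*Proof.* The function $u$ is convex. Since $(f_k')^2\leqslant2\Lambda f_k$, each $f_k^p$ is twice continuously differentiable, and so is $u$ wherever $u>0$. At a zero, $u$ vanishes quadratically. Hence $u'$ is continuous. For $|x|\geqslant\Lambda$ we have $u(x)\geqslant(|x|-\Lambda)^2/(2\Lambda)$, while $u(0)=O(1)$. Thus $u'$ is onto, and $|u'(x)|\leqslant Y$ implies $x=O(1)$.

Away from the $c_k$, put $\lambda_k=\omega_k(f_k/u)^{p-1}$ and $\lambda=\sum_k\lambda_k$. Hölder's inequality gives $\lambda\leqslant1$. We have $u=\sum_k\lambda_kf_k$, $u'=\sum_k\lambda_kf_k'$, and

$$u''=\sum_k\lambda_kf_k''+(p-1)\Big[\sum_k\lambda_k\frac{(f_k')^2}{f_k}-\frac{(u')^2}u\Big].\tag{10}$$

By the Cauchy–Schwarz inequality, $(u')^2/u\leqslant\sum_k\lambda_k(f_k')^2/f_k\leqslant2\Lambda\lambda$. Therefore

$$\lambda/\Lambda\leqslant u''\leqslant(2p-1)\Lambda\lambda,\qquad|u'|\leqslant\lambda\max_k|f_k'|.\tag{11}$$

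This proves strict monotonicity and the first bound in (9). Some $\omega_j$ is at least $1/K$, so $u''\gtrsim|x-c_j|^{2p-2}$ for $x=O(1)$. Integration gives (8).

Let $c$ be the minimizer $c_k$ nearest to $x$, and put $\rho=|x-c|$. Both $f_k'/f_k$ and $u'/u$ are $O(1/\rho)$. Consequently,

$$\lambda_k'=O(\lambda_k/\rho),\qquad\big((f_k')^2/f_k\big)'=O(1/\rho),\qquad\big((u')^2/u\big)'=O(\lambda/\rho).$$

Differentiating (10) gives $u'''=O(\lambda/\rho)$. Hence $|X''|/X'=|u'''|/(u'')^2=O(1/(\rho\lambda(x)))$.

It remains to show $|u'(x)-u'(c)|=O(\rho\lambda(x))$. By (11), it suffices that $\lambda(z)=O(\lambda(x))$ for $z$ between $c$ and $x$. Let $j$ maximize $\omega_jf_j(x)^p$.

- If $|x-c_j|\leqslant2\rho$, then $u(x)=O(\rho^2)$, while every $f_k(x)\gtrsim\rho^2$. So $\lambda(x)\gtrsim1\geqslant\lambda(z)$.
- Otherwise, $f_j(z)\gtrsim f_j(x)$, so $u(z)\gtrsim u(x)$. Also $|z-c_k|\leqslant2|x-c_k|$, so $f_k(z)=O(f_k(x))$ for every $k$. Thus $\lambda_k(z)=O(\lambda_k(x))$. ∎

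Every feasible allocation has one agent with $x_i\leqslant d_i$ and one with $x_i\geqslant d_i$. Since $|(f_i^k)'(d_i)|\leqslant Y$, the prices of (1) and (3) lie in $[-Y,Y]$, whatever the weights.

**Lemma 3.** Let Assumption 1 hold, and let two weight vectors satisfy

$$|\hat\omega_k-\omega_k|=O\big(\varepsilon\omega_k+\varepsilon^p\sqrt{\omega_k}+\varepsilon^{2p}\big)\quad\text{for all }k.\tag{12}$$

Then the corresponding inverses satisfy $|\hat X-X|=O(\varepsilon)$ on $[-Y,Y]$.

*Proof.* Let $\omega(\tau)=\omega+\tau(\hat\omega-\omega)$ for $\tau\in[0,1]$. The right side of (12) is at most $\omega_k/2+O(\varepsilon^{2p})$. Hence $\omega_k\leqslant2\omega_k(\tau)+O(\varepsilon^{2p})$, and (12) also holds with $\omega_k(\tau)$ on its right side. Moreover, some fixed $j$ has $\omega_j(\tau)\gtrsim1$ for all $\tau$. Define

$$A=\sum_k\omega_k(\tau)f_k^{p-1}f_k',\qquad B=\sum_k\omega_k(\tau)f_k^p,\qquad M=\sum_k\omega_k(\tau)f_k^{p-1}.$$

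Where $B>0$, we have $u'=AB^{1/p-1}$ and, by (11), $u''\geqslant MB^{1/p-1}/\Lambda$. For $x=O(1)$, we have both $|A|=O(M)$ and $|A|\leqslant\sqrt{2\Lambda MB}$.

Suppose that $|x-c_j|\geqslant\varepsilon$. Then $M\gtrsim\varepsilon^{2p-2}$ and $B\gtrsim\varepsilon^{2p}$, so

$$|\partial_\tau A|=O\big(\varepsilon M+\varepsilon^p\sqrt M+\varepsilon^{2p}\big)=O(\varepsilon M),\qquad|\partial_\tau B|=O\big(\varepsilon B+\varepsilon^p\sqrt B\big).$$

It follows that $|A\,\partial_\tau B|/B=O(\varepsilon M+\varepsilon^p\sqrt M)=O(\varepsilon M)$. Thus $|\partial_\tau u'|/u''=O(\varepsilon)$.

For fixed $y$, the solution of $u'(x)=y$ is continuous in $\tau$. By the implicit function theorem, its speed is $O(\varepsilon)$ outside an interval of length $2\varepsilon$. Its total displacement is therefore $O(\varepsilon)$. ∎

**Lemma 4.** Under the conditions of Subsection 3.1, the search sends at most $n+O(n^{3/4})$ bits per link. Its outputs are $F_i(t)+O(\delta)$ for some $t\in I$ with $|t-t^*|\leqslant\eta$.

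*Proof.* The queries preserve the inequalities $|R_i-F_i(t_0)|\leqslant v$ and $|S(t_0)|\leqslant2Nv$. By (5), these imply $|R_i-F_i(t^*)|\leqslant(2N+1)v$. Hence (Q1) and (Q2) return the correct sign, and the outputs in (Q3) are correct.

Let $J$ and $v$ denote their values at the end of Phase 1. Each successful proposal costs $b$ bits and multiplies the length of the interval by at most $2^{2-b}$. At most $NK$ proposals fail. The proposals therefore cost at most $\log(1/|J|)+O(\sqrt n)$ bits, and there are $O(\sqrt n)$ queries.

Each accepted update costs $m+O(1)$ bits and divides the resolution by $2^m$. Each query has at most one discarded update. So Phase 1 costs at most

$$\log(1/|J|)+\log(1/v)+O(n^{3/4}).\tag{13}$$

Since $|J|\geqslant q\eta$ and $v\geqslant2^{-m}\delta$, this proves the lemma if the search stops in Phase 1.

Suppose that Phase 2 is reached, so that $|J|>\eta$ and $v>\delta$. When the proposal for $z$ failed, $|z-t^*|$ was at least $q$ times the current length. The next $2b+1$ bisections gave $|J|\leqslant q\operatorname{dist}(z,J)$, and this persists as $J$ shrinks.

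By (4), each $\ln F_i'$ therefore varies by $O(q)$ on $J$. This justifies the stop when all slopes are at most $\delta$. It also gives $F_i'=O(1/\eta)$, so $|e|=O(n)$, and agreeing on $e$ and $s$ costs $O(b)$ bits. On $J$ we now have $G_i'=O(qs)$ and $S'=s(1+O(q))$.

The projected $t_0$ lies between its former value and $t^*$. Hence $|S(t_0)|\leqslant2Nv$ and $|R_i-G_i(t_0)|=O(v)$. In particular, $|t_0-t^*|\leqslant h_0$.

Suppose that $|t_j-t^*|\leqslant h_j$. Since $t^*=t_0-\sum_iG_i(t^*)/s$, the leader's estimate has error $O(qh_j)$. Thus $|t_{j+1}-t^*|\leqslant h_{j+1}$ if $H_0$ is large. Both stopping rules therefore give correct outputs.

The first update costs $\log(v/(sh_0))+b+O(1)$ bits. For $j\geqslant1$, the target is within $O(qsh_{j-1})=O(sh_j)$ of the reference, so the update costs $b+O(1)$ bits. Each broadcast also costs $b+O(1)$ bits. If $j_*\geqslant1$ rounds are run, the stopping rules give

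$$(j_*-1)(b-\log H_0)\leqslant\min\{\log(sh_0/\delta),\ \log(h_0/\eta)\}.$$

Thus $j_*=O(\sqrt n)$. The updates cost at most $\log(v/\delta)+O(\sqrt n)$ bits, and the broadcasts at most $\log(|J|/\eta)+O(\sqrt n)$. Adding (13) proves the lemma. ∎

**Theorem 1.** For each class in Table 1, there is a deterministic $\varepsilon$-protocol that uses only the links of a given spanning tree and sends at most

$$D\log(1/\varepsilon)+O\big(\log^{3/4}(1/\varepsilon)\big)$$

bits over each. If every agent is instead given its weights, then Assumption 1 suffices and $D$ can be replaced by $2$.

*Proof.* The functions (6) satisfy $(\ln F_i')'=O(1)$. Lemma 4 gives $|\hat x_i^k-\tilde x_i^k|=O(E_k)$, where $E_k=\eta(\mu+|y^k|)$. Hence

$$|\hat a_i^k-a_i^k|=O(|y^k|E_k+E_k^2).$$

In $\mathcal P_+$, this is $O(\varepsilon a_i^k)$. In $\mathcal P_\pm$ with $p>1$, it is $O(\varepsilon^{2p})$. In $\mathcal P_0$, nonnegativity gives $(y^k)^2\leqslant2\Lambda a_i^k$, so the error is $O(\varepsilon a_i^k+\varepsilon^p(a_i^k)^{1/2}+\varepsilon^{2p})$.

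By Assumption 2, the sum of the scores has relative error $O(\varepsilon)$ in all three cases, and (12) follows. Lemma 3 gives $|\hat X_i-X_i|=O(\varepsilon)$. In $\mathcal P_\pm$ with $p=1$, the same conclusion is immediate: the weights have error $O(\varepsilon)$, $u_i'$ is linear in them, and $u_i''\geqslant1/\Lambda$. Applying (5) to $X_i-d_i$ shows that the optimum for the estimated weights is within $O(\varepsilon)$ of $\boldsymbol x^*$.

The functions (7) satisfy (4) because of (9) and

$$|\sinh t-\sinh t'|\geqslant\big(1-\exp(-|t-t'|)\big)\cosh t.$$

By (9), they have derivative $O(1)$ where $|\sinh t|\geqslant1$. By (8), they vary by $O(\varepsilon)$ on the remaining interval. Lemma 4 thus gives final outputs within $O(\varepsilon)$ of $\boldsymbol x^*$.

The total cost is $K\log(1/(\mu\eta^2))+2\ell+O(\ell^{3/4})$. Replacing $\varepsilon$ by a small constant multiple adds $O(1)$ bits. With given weights, only the last search is run. ∎

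### 3.3 Lower bounds

We use the fooling-set method [10–12]. The aim is a large family of instances with $\boldsymbol x^*=\mathbf0$, such that combining the sides of two different instances moves the optimum.

Fix a cut with at least $K+3$ agents on each side. The *signed case* means $\mathcal P_\pm$ with $p>1$. The class $\mathcal P_\pm$ with $p=1$ is covered by its subclass $\mathcal P_+$. All costs will have the form $C_i^k(x)=\frac12(x-c_i^k)^2+e_i^k$. For such costs,

$$a_i^k=\Big|\tfrac12(y^k)^2+e_i^k\Big|,\qquad u_i'(x)=\frac{\sum_k\omega_i^k|x-c_i^k|^{2p-2}(x-c_i^k)}{\big[\sum_k\omega_i^k|x-c_i^k|^{2p}\big]^{1-1/p}}.\tag{14}$$

If the total demand is zero, then $y^k=-\sum_ic_i^k/N$.

For $z\in[\varepsilon,5\varepsilon]$ and $\omega\in[0,1]$, define the positive function

$$g(z,\omega)=\frac{(1-\omega)z^{2p-1}+\omega(1+z)^{2p-1}}{[(1-\omega)z^{2p}+\omega(1+z)^{2p}]^{1-1/p}}.$$

Factoring out $\omega$ gives

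$$g(z,\omega)^p=\omega\big[1+O(\varepsilon+\varepsilon^{2p-1}/\omega)\big]\qquad\text{for }\omega\geqslant\varepsilon^{2p-1}.\tag{15}$$

Let $\kappa=(8NK)^{-p}$. Put $(w_0,\nu)=(\varepsilon^p,\min\{1,p-1\})$ in the signed case, and $(w_0,\nu)=(\kappa\mu^2,1)$ otherwise. An instance $P_\theta$ has parameters $\theta=(\alpha,\beta,w,\tau)$ with

$$\alpha_k\in[0,1],\qquad\alpha_k+\beta_k\in[\mu,2\mu],\qquad w\in[w_0,2w_0],\qquad\tau\in[0,1].$$

Set $\psi_k=(\alpha_k+\beta_k)^2/(2N^2)\leqslant\mu^2$ and $y=g(3\varepsilon,w)\leqslant1/(2N)$. One agent in $\mathcal A$ has demand $\tau$, one in $\mathcal B$ has demand $-\tau$, and the other demands are zero. There are four types of agents.

- A *gauge* $(k,T)$ has $c^k=-1-3\varepsilon$ and $e^k=wT-\psi_k$. For $j\ne k$, it has $c^j=-3\varepsilon$ and $e^j=(1-w)T/(K-1)-\psi_j$.
- A *detector* $j$ has $c^j=-y$ and $e^j=1$. For $k\ne j$, it has $c^k=2$ and $e^k=-\psi_k$.
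- An *idle agent* has $c^k=-y$ and $e^k=1$ for all $k$.
- Two *balancers* on each side make $\sum_{i\in\mathcal A}c_i^k=\alpha_k$ and $\sum_{i\in\mathcal B}c_i^k=\beta_k$.

In the signed case, each side contains the gauge $(1,2/\kappa)$ and detectors $1$ and $2$. Otherwise, each side contains the gauges $(k,2/\kappa)$ for all $k$ and the gauge $(1,4/\kappa)$. Apart from the balancers, all remaining agents are idle.

The two balancers on a side must contribute a sum $\sigma_k\in[-5,5]$. Give one the minimizers $\sigma_k/2+4(-1)^k$ and the other $\sigma_k/2-4(-1)^k$. Each then has minimizers of both signs, with absolute values in $[1.5,6.5]$. By (14) and continuity, some positive weight vector gives it $u'(0)=y$. Set $e^k=T'\omega^k-\psi_k$, with $T'$ so large that all $e^k\geqslant1$.

By (14), every agent in $P_\theta$ has $u_i'(0)=y$, so $\boldsymbol x^*=\mathbf0$. Let $P_{\theta,\theta'}$ be the *mixed instance* that takes the data of $\mathcal A$ from $P_\theta$ and those of $\mathcal B$ from $P_{\theta'}$. Every agent has some $e^k\geqslant1$, and outside the signed case all $e^k\geqslant\mu^2$. Hence all mixed instances belong to the required class.

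**Lemma 5.** There is a set of $\gtrsim\varepsilon^{-\underline D}$ parameters such that, for any two distinct members $\theta,\theta'$, at least one of $P_{\theta,\theta'}$ and $P_{\theta',\theta}$ has $\|\boldsymbol x^*\|_\infty>2\varepsilon$.

*Proof.* Let $H>2N$ be a large constant. Choose grids of spacing $H\mu\eta$ for $\alpha_k$ and $\alpha_k+\beta_k$, spacing $Hw_0\varepsilon^\nu$ for $w$, and spacing $H\varepsilon$ for $\tau$. The number of grid points is

$$\gtrsim(\mu\eta^2)^{-K}\varepsilon^{-\nu-1}=\varepsilon^{-\underline D}.$$

Suppose that both mixed instances have $\|\boldsymbol x^*\|_\infty\leqslant2\varepsilon$. We show that $\theta=\theta'$, using estimates whose constants do not depend on $H$. Feasibility gives $|\tau-\tau'|\leqslant2N\varepsilon$, so $\tau=\tau'$.

In $P_{\theta,\theta'}$, let $\bar y$ be the price of (3), and put

$$\bar\psi_k=\frac{(\alpha_k+\beta_k')^2}{2N^2},\qquad\Delta_k=\bar\psi_k-\psi_k,\qquad\Delta=\sum_k\Delta_k.$$

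Every gauge $(k,T)$ satisfies $\bar y=g(z,\omega^k)$ for some $z\in[\varepsilon,5\varepsilon]$. In particular, $\bar y>0$. We claim that the agents in $\mathcal A$ force

$$\bar y^p=w\big(1+O(\varepsilon^\nu)\big),\qquad\Delta_k=O(\mu^2\eta)\quad\text{for all }k.\tag{16}$$

First consider $\mathcal P_+$ and $\mathcal P_0$. The gauge $(k,T)$ has weight $\omega^k=(wT+\Delta_k)/(T+\Delta)$. The numerator is at least $e^k\geqslant\mu^2\geqslant\varepsilon^{2p-2}$, and the denominator is $O(1)$. By (15),

$$wT+\Delta_k=\bar y^p(T+\Delta)+O(\varepsilon\bar y^p).$$

Subtracting these equations for the two gauges with $k=1$ gives $\bar y^p=w(1+O(\varepsilon))$. Substituting back gives $\Delta_k=w\Delta+O(\varepsilon w)$ for every $k$. Since $Kw\leqslant1/2$, summation gives $\Delta=O(\varepsilon w)$. Thus $\Delta_k=O(\varepsilon\mu^2)$, which proves (16).

Next consider the signed case, where $y=O(\varepsilon)$. Let $W$ be the total weight that detector $j$ places on the objectives $k\ne j$. Its scores are $1+\bar\psi_j$ and $|\Delta_k|$, so $|\Delta_k|=O(W)$ for $k\ne j$. If $W>0$, then (14) gives

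$$0<\bar y\leqslant\frac{O(\varepsilon^{2p-1})-W}{W^{1-1/p}}.\tag{17}$$

Hence $W=O(\varepsilon^{2p-1})$. The two detectors together cover all objectives, so every $\Delta_k$ is $O(\varepsilon^{2p-1})$.

The gauge therefore has weight $w(1+O(\varepsilon^{p-1}))$, and (15) gives the first part of (16). In particular, $\bar y\geqslant\varepsilon/2$. Returning to (17), we obtain $W^{1-1/p}=O(\varepsilon^{2p-2})$, that is, $W=O(\varepsilon^{2p})$. This gives the second part of (16).

The agents in $\mathcal B$ force (16) with $\theta'$ in place of $\theta$. Hence $|w-w'|=O(w_0\varepsilon^\nu)$, and $\bar\psi_k$ is within $O(\mu^2\eta)$ of both $\psi_k$ and $\psi_k'$. The same holds in the other mixed instance.

For each $k$, one of $\alpha_k+\beta_k'$ and $\alpha_k'+\beta_k$ is positive, because their sum is positive. Its square is within $O(\mu^2\eta)$ of both $(\alpha_k+\beta_k)^2$ and $(\alpha_k'+\beta_k')^2$. Taking square roots gives

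$$|\alpha_k-\alpha_k'|+|\beta_k-\beta_k'|=O(\mu\eta).$$

For large $H$, all grid coordinates must coincide. ∎

**Theorem 2.** For each class in Table 1, every deterministic $\varepsilon$-protocol has cost at least

$$\underline D\log(1/\varepsilon)-O(1)$$

on every cut with at least $K+3$ agents on each side. This holds even when all costs are quadratic with second derivative one. If both sides are connected and $\underline D=D$, the optimal cost is $(D+o(1))\log(1/\varepsilon)$.

*Proof.* Suppose that two instances from Lemma 5 produce the same bits across the cut. By induction on these bits, both mixed instances produce them too. Each side then returns its original outputs, which are within $\varepsilon$ of zero. So both mixed instances have $\|\boldsymbol x^*\|_\infty\leqslant2\varepsilon$, a contradiction.

There are therefore $\gtrsim\varepsilon^{-\underline D}$ different histories across the cut. For the last statement, apply Theorem 1 to a spanning tree with exactly one crossing link. ∎

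**Corollary 1.** Fix a class in Table 1 and a cut with at least $K+3$ agents on each side.

(i) If the cut carries at most $\varrho$ bits per unit time, the settling time of a deterministic $\varepsilon$-protocol satisfies $t_f\geqslant(\underline D\log(1/\varepsilon)-O(1))/\varrho$.

(ii) Suppose that the two sides of a continuous-time algorithm interact only through $n_s$ real signals. Suppose also that every instance has an equilibrium with output $\boldsymbol x^*$ and constant signals in $[-1,1]^{n_s}$. Then, for small $\xi$, there are an instance and constant reception errors of size at most $\xi$ that admit an equilibrium with output error at least $c\,\xi^{n_s/\underline D}$. Here $c>0$ depends only on $N,K,p,\Lambda,n_s$.

*Proof.* Part (i) restates Theorem 2. For (ii), take $\varepsilon=c\,\xi^{n_s/\underline D}$, with $c$ so small that Lemma 5 supplies more than $\lceil2/\xi\rceil^{n_s}$ instances. Two of them have equilibrium signals within $\xi$ in every coordinate. Choose their mixed instance with $\|\boldsymbol x^*\|_\infty>2\varepsilon$. Place each side at its original equilibrium, and let the errors restore its original incoming signals. This is an equilibrium with output $\mathbf0$. ∎

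**Remark 1.** Without Assumption 2, no finite deterministic cost achieves accuracy $1/4$ on such a cut. In the construction, take $y=\tau=0$, $\alpha=\mathbf0$ and $\beta_k=1$ for $k\ne2$, and let $\beta_2$ range over any finite subset of $[1,2]$. Use only balancers, idle agents, and one detector $1$ on each side, modified so that $e^1=\chi-\psi_1$ with $\chi>0$. In a mixed instance with $\beta_2\ne\beta_2'$, the detector in $\mathcal A$ has $u'(1/2)\to-3/2$ as $\chi\to0$, whereas an idle agent has $u'(x)=x$. Thus $\|\boldsymbol x^*\|_\infty>1/2$ for small $\chi$, and there are arbitrarily large fooling sets.

Finally, we allow randomization and arbitrary cuts.

**Theorem 3.** Let $p>1$. On every cut, every randomized $\varepsilon$-protocol for $\mathcal P_\pm$ has cost at least $\gamma p(K-1)\log(1/\varepsilon)-O(1)$, where $\gamma$ is the absolute constant of Lemma 1.

*Proof.* Label the agents so that $1\in\mathcal A$ and $2\in\mathcal B$. Put $r=6\varepsilon$ and $h=H\varepsilon^p$, where $H$ is a large constant. For some $n=p\ell-O(1)$, choose points $z_U\in[-2/N,-1/N]$ at mutual distance at least $2h$, indexed by the subsets $U\subseteq\{1,\ldots,n\}$. Fix a smooth $\phi$ supported in $(-1,1)$, with $\phi'(0)\ne0$ and $|\phi''|,|\phi'''|\leqslant1$.

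Let agent $1$ hold subsets $U_2,\ldots,U_K$, and let agent $2$ hold subsets $V_2,\ldots,V_K$. Set all demands to $r$. For $k\geqslant2$, set

$$C_1^k(x)=\tfrac12\big(x-N(r-z_{U_k})\big)^2-\tfrac12z_{U_k}^2,$$

$$C_2^k(x)=1+\tfrac12x^2+h^3\sum_{U:\,U\cap V_k\ne\emptyset}\phi\Big(\frac{x-z_U}h\Big).$$

All other costs are $1+x^2/2$. This instance lies in $\mathcal P_\pm$.

If $U_k\cap V_k=\emptyset$, then $y^k=z_{U_k}$ and $a_1^k=0$. Otherwise, the derivative of $C_2^k$ at $z_{U_k}$ is shifted by $h^2\phi'(0)$. Since all second derivatives lie in $[1/2,2]$, we get $|y^k-z_{U_k}|=\Theta(h^2)$, and hence $a_1^k=\Theta(h^2)$.

Let $W=\sum_{k\geqslant2}\omega_1^k$. Every agent $i\ne1$ has $u_i'(x)=x$ for $x\geqslant0$. If all pairs are disjoint, then $W=0$ and $x_1^*=r$. Otherwise $W\gtrsim H^2\varepsilon^{2p}$, and for large $H$, (14) gives

$$u_1'(3r/2)\leqslant\frac{(3r/2)^{2p-1}}{(4^{-p}W)^{1-1/p}}\leqslant\frac r2.$$

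If $x_1^*<3r/2$, then all other allocations are below $r/2$, and the total is below $Nr$. This is infeasible, so $x_1^*\geqslant r+3\varepsilon$.

The output of agent $1$ therefore decides disjointness on $(K-1)n$ elements. Lemma 1 gives the bound. ∎

## 4 Example

The simulation in [3] uses a ring of six microgrids with $K=3$ and $p=2$. Join two such rings by one link. Each side then has exactly $K+3$ agents, so Theorems 1 and 2 determine the worst-case traffic on that link. Asymptotically, each binary digit of accuracy costs $8$ bits in $\mathcal P_+$, $11$ bits in $\mathcal P_0$, and $26$ bits in $\mathcal P_\pm$. With prescribed weights, $2$ bits suffice.

The algorithms of [3] send $4(K+1)=16$ real signals over this link. By Corollary 1(ii), reception errors of size $\xi$ can leave a steady error of order at least $\xi^{8/13}$ in $\mathcal P_\pm$, whichever time-based generator is used.

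To see where $p$ enters, take $f_1=x^2/2$ and $f_2=(x-1)^2/2$ with weights $(1-W,W)$ and $p=2$. For $W=0$, the solution of $u'(x)=\varepsilon$ is $\varepsilon$. For $W=\varepsilon^4$, we have $u'(\varepsilon z)/\varepsilon\to z^3/\sqrt{z^4+1}$, so the solution is about $1.21\varepsilon$. A weight error of $\varepsilon^4$ thus changes the response by order $\varepsilon$.

Here also $u''(0)=\sqrt W$, so the index does not inherit the strong convexity modulus of the costs. This is why our analysis uses Lemma 2 in place of the constants in [3, Theorem 1].

## 5 Conclusion

Under Assumptions 1 and 2, we determined the leading deterministic communication cost of the self-weighted $L_p$ optimum across cuts whose sides are connected and have at least $K+3$ agents. The constant is $2K+2$ for uniformly positive costs, $(p+1)K+2$ for nonnegative costs, and $4pK+2$ for arbitrary signs with $p\geqslant2$. In these cases, computing the weights first and the compromise afterward is optimal to first order.

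For arbitrary signs and $1<p<2$, we only know that the constant lies between $4pK+p$ and $4pK+2$. The exact constants for smaller cuts and for randomized protocols also remain open. The upper bound uses bounded third derivatives, and it does not account for local computation or link delay.
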